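# Optimal Reweighted Flows for Separated Modes via a Weighted Gaussian Multi-Bubble Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reweighted flow represents a target $\pi$ as the image of a reweighted Gaussian measure. We ask how uneven the weights must be if the transport map is $L$-Lipschitz. For every purely atomic $\pi$ with finite second moment, we determine the least relative entropy of the weights up to a factor of three, for all $L$ and over all latent dimensions. As $L\to\infty$, it is asymptotic to $\mathcal W(\pi)/L$, where $\mathcal W(\pi)$ is the Gaussian width of $\pi$. The upper bound holds for every target with finite second moment. The lower bound by the width extends, with explicit errors, to densities concentrated on separated modes. It rests on a new inequality for the Gaussian measures of sets with prescribed Euclidean separations. This inequality extends the perimeter bound in the Gaussian multi-bubble theorem of Milman and Neeman to all surface tensions given by Euclidean distances, and its proof needs no regularity theory for minimal clusters.

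**Keywords:** reweighted normalizing flows, Lipschitz constant, Gaussian width, Gaussian multi-bubble problem, Brenier map

## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$, for instance one with Boltzmann density proportional to $e^{-V}$, and let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. A normalizing flow approximates $\pi$ by a push-forward $\phi_\#\gamma_d$. If $\pi$ has separated modes, then $\phi$ must stretch thin latent regions across the gaps between them, and its Lipschitz constant becomes large [2, 3].

Duan, Hertrich and Steidl [1] combine the flow with a learned weight, so that the model becomes $\phi_\#(w\gamma_d)$. They train it through the Wasserstein–Fisher–Rao JKO scheme and prove that the exact iterates converge at a rate independent of the target. That theorem does not tell how regular the map can be, or how uneven the weights are. Both matter, because steep maps are hard to learn and uneven weights waste particles. We therefore study

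$$\mathcal C_L(\pi):=\inf\Big\{\int w\log w\,d\gamma_m:\ m\ge1,\ \operatorname{Lip}(\phi)\le L,\ \phi_\#(w\gamma_m)=\pi\Big\}.$$

Earlier lower bounds for Lipschitz generators use Gaussian isoperimetry [4, 5]. Closest to our question is the work of Issenhuth, Tanielian, Mary and Picard [6], who apply the multi-bubble theorem of Milman and Neeman [8]. That theorem charges all interfaces equally, so it sees the masses of the modes and their smallest distance, but not their arrangement. For modes at $\{-1,1\}^d$, it gives a bound of order $\sqrt d/L$ for large $L$, whereas we show that the true order is $d/L$. On the constructive side, bi-Lipschitz flows derived from diffusion models are studied in [7].

The quantity that accounts for the arrangement is the Gaussian width

$$\mathcal W(\pi):=\max\{\mathbb E\langle X,G\rangle: X\sim\pi,\ G\sim\gamma_d\},$$

where the maximum is over all couplings. Our main tool is the following inequality. If $A_1,\dots,A_N\subset\mathbb R^m$ are disjoint Borel sets and $x_1,\dots,x_N\in\mathbb R^d$ satisfy $\operatorname{dist}(A_i,A_j)\ge|x_i-x_j|$, then every probability vector $\mu$ satisfies

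$$\sum_i\mu_i\log\frac{\mu_i}{\gamma_m(A_i)}\ \ge\ \mathcal W\Big(\sum_i\mu_i\delta_{x_i}\Big). \tag{1.1}$$

We prove (1.1) by a second variation, as was done for one set in [9] and for clusters in [8]. The idea of moving each interface at constant speed and taking a trace comes from [8], where it relies on the fine regularity of minimizing clusters. We avoid that theory by keeping the gaps open and describing each gap by its own Lipschitz function. At an optimum these functions are Kantorovich potentials, and the separation constraint gives the contribution of the corners a favorable sign. We also optimize over the points $x_i$, which makes the trace alone sufficient. Transport rays were used in isoperimetry by Klartag [10], phases at a positive distance were studied in [11], and Euclidean surface tensions appear in [12].

### Contributions

1. We prove (1.1) in all dimensions (Theorem 3.5).
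2. For purely atomic $\pi$ with finite second moment, we prove
$$\max\Big\{\frac{\mathcal W(\pi)}L,\frac{\operatorname{Var}\pi}{4L^2}\Big\}\le\mathcal C_L(\pi)\le\frac{\mathcal W(\pi)}L+\frac{\operatorname{Var}\pi}{2L^2}$$
(Theorem 4.4). The upper bound needs only the second moment. Thus $L=O(d)$ gives bounded cost whenever $\operatorname{Var}\pi=O(d)$, regardless of barriers.
3. We transfer the lower bound to densities with separated modes. Bounded cost requires $L\gtrsim d$ for a product of double wells, and $L\gtrsim\sqrt d$ for some targets with a dimension-free logarithmic Sobolev inequality (Section 4.3).
4. We show that the mean nuclear norm of the Jacobian of any Lipschitz map $\phi$ is at least $\mathcal W(\phi_\#\gamma_m)$, with equality for Lipschitz Brenier maps. This yields the multi-bubble inequality for Euclidean surface tensions (Section 5).

These results concern representation and give no training guarantee. For targets without separated modes the upper bound need not be sharp, since $\mathcal C_1(\gamma_d)=0$.

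### Outline of the paper

Section 2 fixes notation and recalls standard tools. Section 3 proves (1.1). Section 4 applies it to reweighted flows, and Section 5 to flows without weights and to partitions. Two auxiliary proofs are in the appendix.

## 2 Preliminaries

Let $\mathscr P_2(\mathbb R^d)$ denote the probability measures with finite second moment, and $W_2$ the Wasserstein distance. We write $\operatorname{Var}\pi=\mathbb E|X-\mathbb EX|^2$ for $X\sim\pi$, and $h(t)=-t\log t-(1-t)\log(1-t)$. The symbol $\gamma_m$ also denotes the Gaussian density.

### 2.1 Reweighted Flows

An *$L$-representation* of $\pi$ consists of an $L$-Lipschitz map $\phi:\mathbb R^m\to\mathbb R^d$ and a weight $w\ge0$ with $\phi_\#(w\gamma_m)=\pi$. Its *cost* is

$$K=\int w\log w\,d\gamma_m=\mathrm{KL}(w\gamma_m\|\gamma_m).$$

By Jensen's inequality, the relative effective sample size $1/\int w^2d\gamma_m$ is at most $e^{-K}$. When $\log w$ is concentrated under $w\gamma_m$, importance sampling needs about $e^K$ samples [13].

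Concatenating the learned steps of [1], started from $\mathcal N(0,\sigma_0^2I)$, gives such a representation of the normalized iterate. Here $L\le\sigma_0\exp\int\operatorname{Lip}(v_t)\,dt$ for the velocity $v$, and $\log w$ is the accumulated reaction rate, up to a constant. Our lower bounds concern these accumulated weights, without intermediate resampling.

### 2.2 Gaussian Width

The functional $\mathcal W$ is translation invariant and homogeneous of degree one under dilations. The Cauchy–Schwarz inequality gives

$$0\le\mathcal W(\pi)\le\sqrt{d\operatorname{Var}\pi},\qquad|\mathcal W(\pi)-\mathcal W(\pi')|\le\sqrt d\,W_2(\pi,\pi'). \tag{2.1}$$

By Brenier's theorem [14], each $\pi\in\mathscr P_2(\mathbb R^d)$ is the law of $\nabla\Phi(G)$ for a convex $\Phi:\mathbb R^d\to\mathbb R$, and any such $\Phi$ satisfies $\mathcal W(\pi)=\mathbb E\langle\nabla\Phi(G),G\rangle$. For example, the uniform measure on $\{-r,r\}^d$ has width $rd\,\mathbb E|G_1|>0.79\,rd$.

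### 2.3 Gaussian Inequalities and $L^1$ Transport

Talagrand's inequality [15] states that $W_2^2(\rho,\gamma_m)\le2\,\mathrm{KL}(\rho\|\gamma_m)$. Applied to the normalized restrictions of $\gamma_m$ to two sets, it gives

$$\gamma_m(A)\gamma_m(B)\le\exp\big(-\operatorname{dist}(A,B)^2/4\big). \tag{2.2}$$

The Ornstein–Uhlenbeck semigroup is $P_ts(z)=\mathbb E\,s(e^{-t}z+\sqrt{1-e^{-2t}}\,G)$. If $s$ is $1$-Lipschitz, so is $e^tP_ts$. For Lipschitz functions $F$ and $s$, we have [16]

$$\lim_{t\downarrow0}\frac1t\int F\,(e^tP_ts-s)\,d\gamma_m=\int Fs\,d\gamma_m-\int\langle\nabla F,\nabla s\rangle\,d\gamma_m. \tag{2.3}$$

We use Kantorovich–Rubinstein duality [14] in the following form. Let $\alpha,\beta$ be finite measures with equal mass and finite first moments. If $s$ maximizes $\int s\,d(\alpha-\beta)$ among $1$-Lipschitz functions, then some coupling of $\alpha$ and $\beta$ is concentrated on $\{(z,z'):s(z)-s(z')=|z-z'|\}$.

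## 3 Gaussian Inequality for Separated Sets

Fix $m$, $d$ and $b\in(0,1)$. A *configuration of size $N$* is a triple $(x,\mu,A)$ as in (1.1). We put

$$\mu_x=\sum_i\mu_i\delta_{x_i},\qquad H(\mu|q)=\sum_i\mu_i\log\frac{\mu_i}{q_i},\qquad J=b\,\mathcal W(\mu_x)-H\big(\mu\,|\,(\gamma_m(A_i))_i\big).$$

Note that $H(\mu|q)\ge0$ whenever $\sum_iq_i\le1$. We want to show that $J\le0$, which is clear for $N=1$. The lemmas of this section are proved under the following hypothesis, which we then refute.

**(H)** Some configuration of size $N$ has $J>2\delta>0$, and all configurations of smaller size have $J\le0$.

Positive constants $c,C$ may depend on $m,d,b,N,\delta$, but not on the parameters $\eta,\tau$ introduced below. Constants $C_\eta$ may also depend on $\eta$.

### 3.1 Relaxed Problem

A smallest counterexample cannot degenerate, because light atoms could be removed and close atoms merged. The details are in the appendix.

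**Lemma 3.1.** *Under (H), every configuration of size $N$ with $J\ge\delta$ satisfies $\mathcal W(\mu_x)\le C$, $\mu_i\ge c$, and $c\le|x_i-x_j|\le C$ for $i\ne j$.*

Let $\eta,\tau\in(0,1)$. The relaxed problem has three variables:

- points $x_1,\dots,x_N\in\mathbb R^d$;
- measurable functions $\psi_i:\mathbb R^d\to[0,1]$ with $\sum_i\psi_i=1$;
- $1$-Lipschitz functions $s_{ij}=-s_{ji}$ on $\mathbb R^m$, for $i\ne j$.

The functions $\psi_i$ describe a coupling of an index with a Gaussian vector. Set

$$\mu_i=\int\psi_i\,d\gamma_d,\qquad M_i=\int y\,\psi_i(y)\,d\gamma_d(y),\qquad\omega=\sum_i\langle x_i,M_i\rangle.$$

For given $x$ and $\mu$, the maximum of $\omega$ is $\mathcal W(\mu_x)$.

To exclude collinear triples, we lift the points to $\hat x_i=(x_i,\eta\mathbf 1_i)\in\mathbb R^d\times\mathbb R^N$, where $\mathbf 1_i$ is the $i$-th coordinate vector. Put

$$\sigma_{ij}=|\hat x_i-\hat x_j|,\qquad e_{ij}=(\hat x_i-\hat x_j)/\sigma_{ij}.$$

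Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Define

$$\Pi_i=\prod_{j\ne i}\chi\Big(\frac{s_{ij}-\sigma_{ij}/2}\tau\Big),\qquad q_i=\int\Pi_i\,d\gamma_m,\qquad\tilde J(x,\psi,s)=b\,\omega-H(\mu|q).$$

The sets

$$A_i=\{\Pi_i>0\}=\{s_{ij}>\sigma_{ij}/2\text{ for all }j\ne i\} \tag{3.1}$$

satisfy $\operatorname{dist}(A_i,A_j)\ge\sigma_{ij}>|x_i-x_j|$ and $\gamma_m(A_i)\ge q_i$. Hence they form a configuration with $J\ge\tilde J$.

**Lemma 3.2.** *Under (H), the functional $\tilde J$ has a maximizer for all sufficiently small $\eta,\tau$. It satisfies the bounds of Lemma 3.1, as well as $q_i\ge c$ and $\delta\le b\omega\le C$.*

*Proof.* Take a configuration $(x^0,\mu^0,A^0)$ with $J>2\delta$. By Lemma 3.1, its points are distinct and its sets are nonempty. For $i<j$, let

$$s_{ij}=\operatorname{dist}(\cdot,A^0_j)-|x^0_i-x^0_j|/2.$$

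Then $s_{ij}\ge|x_i^0-x_j^0|/2$ on $A_i^0$ for all $j\ne i$. Choose $x=(1-\varepsilon)x^0$ and an optimal $\psi$ with masses $\mu^0$. If $\varepsilon$ is small, and then $\eta,\tau$ are small, we get $\Pi_i=1$ on $A_i^0$ and $\tilde J>\delta$.

Now consider any triple with $\tilde J\ge\delta$. Lemma 3.1 applies to the configuration (3.1). Since $0\le H(\mu|q)\le b\omega-\delta\le C$ and $\mu_i\ge c$, we obtain $b\omega\ge\delta$ and $q_i\ge c$. In particular, a fixed ball meets every $A_i$, so every $s_{ij}$ has a zero in this ball.

A common translation of the $x_i$ does not change $\tilde J$, because $\sum_iM_i=0$. We can therefore choose a maximizing sequence along which $x$ converges, $\psi$ converges weakly\* in $L^\infty$, and $s$ converges locally uniformly. Along it, $\mu$, $M$ and $q$ converge, so the limit is a maximizer. ∎

### 3.2 First and Second Variation

Fix a maximizer, and let $A_i$ be given by (3.1). Regard $\Pi_i$ as a function of the numbers $(s_{ij})_{j\ne i}$, and denote its first and second partial derivatives by $\Pi_{i,j}$ and $\Pi_{i,jk}$. Set

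$$p_i=\frac{\mu_i}{q_i}\in[c,C],\qquad f_{ij}=p_i\Pi_{i,j}\ge0,\qquad a_{ij}=\int f_{ij}\,d\gamma_m,\qquad n_{ij}=\nabla s_{ij}.$$

The bounded Lipschitz function $f_{ij}$ lives on the side of $A_i$ that faces $A_j$:

$$f_{ij}(z)>0\iff z\in A_i\ \text{ and }\ \sigma_{ij}/2<s_{ij}(z)<\sigma_{ij}/2+\tau. \tag{3.2}$$

**Lemma 3.3.** *The maximizer has the following properties.*

1. *For almost every $y$, we have $\psi_i(y)=1$ for the index $i$ that maximizes $b\langle x_i,y\rangle-\log p_i$.*
2. *We have $\sum_{j\ne i}a_{ij}e_{ij}=(bM_i,r_i)$ with $|r_i|\le C\eta$.*
3. *For almost every $z$ with $f_{ij}(z)>0$, there is $z'\in A_j$ with*
$$\sigma_{ij}\le|z-z'|\le\sigma_{ij}+2\tau,\qquad n_{ij}(z)=\frac{z-z'}{|z-z'|}.$$
*At such a point $z$, all $\zeta\in\mathbb R^m$ satisfy*
$$s_{ij}(z+\zeta)\le s_{ij}(z)+\langle n_{ij}(z),\zeta\rangle+\frac{|\zeta|^2}{2\sigma_{ij}}. \tag{3.3}$$
4. *We have*
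$$\sum_ip_i\sum_{j,k\ne i}\int\Pi_{i,jk}\,\langle n_{ij},n_{ik}\rangle\,d\gamma_m\ge b\omega.$$

*Proof.* 1. Differentiating $\tilde J$ along the segment from $\psi$ to any other admissible $\tilde\psi$ gives

$$\sum_i\int(\tilde\psi_i-\psi_i)\,(b\langle x_i,y\rangle-\log p_i)\,d\gamma_d\le0.$$

The claim follows because the $x_i$ are distinct.

2\. Differentiating along the segment from $s_{ij}$ to any $1$-Lipschitz $\tilde s$ gives

$$\int(f_{ij}-f_{ji})(\tilde s-s_{ij})\,d\gamma_m\le0. \tag{3.4}$$

The choices $\tilde s=s_{ij}\pm1$ show that $a_{ij}=a_{ji}$. The derivative of $-H(\mu|q)$ with respect to $\sigma_{ij}$ is therefore $-(a_{ij}+a_{ji})/2=-a_{ij}$. Stationarity in $x_i$ now reads

$$bM_i=\sum_{j\ne i}a_{ij}\frac{x_i-x_j}{\sigma_{ij}}.$$

Taking the scalar product with $x_i$ and summing over $i$, we obtain

$$b\omega=\sum_{i<j}a_{ij}\frac{|x_i-x_j|^2}{\sigma_{ij}}\le\sum_{i<j}a_{ij}\sigma_{ij}. \tag{3.5}$$

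The equality in (3.5) and Lemma 3.2 imply $a_{ij}\le C$. The last $N$ coordinates of $e_{ij}$ have norm at most $C\eta$, which bounds $r_i$.

3\. By (3.4), $s_{ij}$ is a Kantorovich potential for $f_{ij}\gamma_m$ and $f_{ji}\gamma_m$. Thus almost every $z$ with $f_{ij}(z)>0$ has a partner $z'$ with $f_{ji}(z')>0$ and $s_{ij}(z)-s_{ij}(z')=|z-z'|$. By (3.2), $z'\in A_j$ and the distance is in the stated range.

The function $s_{ij}$ has slope one on the segment from $z'$ to $z$. This determines its gradient at $z$ whenever the gradient exists. Finally, (3.3) follows from

$$s_{ij}(z+\zeta)\le s_{ij}(z')+|z+\zeta-z'|$$

and the bound $|\ell n+\zeta|\le\ell+\langle n,\zeta\rangle+|\zeta|^2/(2\ell)$ for $\ell>0$ and $|n|=1$.

4\. Insert $\tilde s=e^tP_ts_{ij}$ in (3.4). By (2.3) and (3.2),

$$\int\langle\nabla(f_{ij}-f_{ji}),n_{ij}\rangle\,d\gamma_m\ge\int(f_{ij}s_{ij}+f_{ji}s_{ji})\,d\gamma_m\ge a_{ij}\sigma_{ij}.$$

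Sum over $i<j$, and use $n_{ji}=-n_{ij}$, the chain rule $\nabla f_{ij}=p_i\sum_{k\ne i}\Pi_{i,jk}n_{ik}$, and (3.5). ∎

The next lemma replaces the unknown normals $n_{ij}$ by the constant vectors $e_{ij}$. It is here that the separations need to be Euclidean.

**Lemma 3.4.** *For fixed $\eta$ and all sufficiently small $\tau$,*

$$\sum_ip_i\sum_{j,k\ne i}\int\Pi_{i,jk}\,\langle e_{ij},e_{ik}\rangle\,d\gamma_m\ge b\omega-C_\eta\tau.$$

*Proof.* We compare with Lemma 3.3(4) term by term, discarding the null sets of Lemma 3.3(3).

*Diagonal terms.* If $\Pi_{i,jj}(z)\ne0$, then $f_{ij}(z)>0$. Hence $|n_{ij}(z)|=1=|e_{ij}|$, and the terms with $j=k$ agree.

*Angles at corners.* Let $j\ne k$. Then $0\le\Pi_{i,jk}\le C\tau^{-2}$. If $\Pi_{i,jk}(z)>0$, then $f_{ij}(z)$ and $f_{ik}(z)$ are both positive. Let $z'\in A_j$ and $z''\in A_k$ be the partners of $z$, at distances $\ell'$ and $\ell''$. Since $|z'-z''|\ge\sigma_{jk}$, the law of cosines gives

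$$\langle n_{ij}(z),n_{ik}(z)\rangle\le\frac{\ell'^2+\ell''^2-\sigma_{jk}^2}{2\ell'\ell''}\le\frac{\sigma_{ij}^2+\sigma_{ik}^2-\sigma_{jk}^2}{2\sigma_{ij}\sigma_{ik}}+C\tau=\langle e_{ij},e_{ik}\rangle+C\tau. \tag{3.6}$$

Replacing the normals can decrease the integrand only on

$$B=\{\Pi_{i,jk}>0,\ \langle n_{ij},n_{ik}\rangle>\langle e_{ij},e_{ik}\rangle\},$$

and there by at most $C/\tau$. It remains to show that $\gamma_m(B)\le C_\eta\tau^2$.

*Volume of $B$.* The vectors $e_{ij}$ and $e_{ik}$ are linearly independent, and the differences of the $x_i$ range over a bounded set. Hence $|\langle e_{ij},e_{ik}\rangle|\le1-2\kappa$ for some $\kappa=\kappa(\eta)>0$. For small $\tau$, (3.6) and the definition of $B$ give $|\langle n_{ij},n_{ik}\rangle|\le1-\kappa$ on $B$. In particular, $B$ is empty if $m=1$.

Let $\varepsilon=\sqrt\kappa/8$. Split $B$ into at most $C_\eta$ measurable pieces, on each of which $n_{ij}$ and $n_{ik}$ are within $\varepsilon$ of fixed unit vectors $u$ and $u'$ with $|\langle u,u'\rangle|\le1-\kappa$.

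Suppose that $z$ and $z+\zeta$ belong to the same piece, that $\zeta\in\operatorname{span}(u,u')$, and that $|\zeta|\le2\varepsilon\min(\sigma_{ij},\sigma_{ik})$. By (3.2), the values of $s_{ij}$ at these points differ by less than $\tau$. Applying (3.3) at both points gives

$$|\langle u,\zeta\rangle|\le\tau+2\varepsilon|\zeta|.$$

The same holds for $u'$. Therefore

$$\sqrt\kappa\,|\zeta|\le|\langle u,\zeta\rangle|+|\langle u',\zeta\rangle|\le2\tau+\tfrac12\sqrt\kappa\,|\zeta|,$$

so that $|\zeta|\le4\tau/\sqrt\kappa$.

Tile $\mathbb R^m$ by cubes of diameter $c\varepsilon$. Inside one cube, each plane parallel to $\operatorname{span}(u,u')$ meets the piece in a set of diameter at most $4\tau/\sqrt\kappa$. By Fubini's theorem, the piece has Lebesgue measure at most $C_\eta\tau^2$ in that cube. The maxima of the Gaussian density over the cubes have sum at most $C_\eta$. This proves $\gamma_m(B)\le C_\eta\tau^2$. ∎

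We can now prove the main inequality.

**Theorem 3.5.** *Let $x_1,\dots,x_N\in\mathbb R^d$, and let $A_1,\dots,A_N\subset\mathbb R^m$ be disjoint Borel sets with $\operatorname{dist}(A_i,A_j)\ge|x_i-x_j|$. Then every probability vector $\mu$ satisfies*

$$\sum_i\mu_i\log\frac{\mu_i}{\gamma_m(A_i)}\ge\mathcal W\Big(\sum_i\mu_i\delta_{x_i}\Big).$$

*Proof.* Otherwise (H) holds for some $b<1$, $N$ and $\delta$. Take a maximizer from Lemma 3.2. For $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^N$, keep $x$ fixed and set

$$s^\theta_{ij}=s_{ij}+\langle\theta,e_{ij}\rangle,\qquad\psi_i^\theta(y)=\psi_i(y+b\theta').$$

This triple is admissible, and the corresponding $\mu_i(\theta)$, $M_i(\theta)$, $q_i(\theta)$ are smooth in $\theta$. Below, derivatives in $\theta$ are taken at $0$. Maximality gives $\Delta_\theta\tilde J\le0$.

By Lemma 3.3(2),

$$\nabla_\theta\mu_i=(bM_i,0),\qquad p_i\nabla_\theta q_i=\sum_{j\ne i}a_{ij}e_{ij}=(bM_i,r_i).$$

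The Hessian of $(\mu,q)\mapsto\mu\log(\mu/q)$ is the quadratic form $(d\mu-\frac\mu q\,dq)^2/\mu$. Since $\sum_i\mu_i(\theta)=1$, the chain rule yields

$$\Delta_\theta\tilde J=\Delta_\theta\Gamma+\sum_ip_i\Delta_\theta q_i-\sum_i\frac{|r_i|^2}{\mu_i}, \tag{3.7}$$

where

$$\Gamma(\theta)=\sum_i\big(b\langle x_i,M_i(\theta)\rangle-\mu_i(\theta)\log p_i\big).$$

The middle term of (3.7) is the left-hand side of Lemma 3.4. The last sum is at most $C\eta^2$.

To compute the first term, let

$$\Psi(y)=\mathbb E\max_i\big(b\langle x_i,G+y\rangle-\log p_i\big).$$

By Lemma 3.3(1), $\nabla\Psi(y)=b\sum_ix_i\,\mathbb E\psi_i(G+y)$, so that $\Delta\Psi(0)=b\omega$. The same property gives

$$\Gamma(\theta)=\Psi(b\theta')-\langle\nabla\Psi(b\theta'),b\theta'\rangle.$$

Hence $\Delta_\theta\Gamma=-b^2\Delta\Psi(0)=-b^3\omega$. Inserting these estimates in (3.7), we find

$$0\ge(1-b^2)\,b\omega-C\eta^2-C_\eta\tau\ge(1-b^2)\,\delta-C\eta^2-C_\eta\tau.$$

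This is false if we choose first $\eta$ and then $\tau$ small enough. ∎

## 4 Optimal Reweighted Flows

### 4.1 Construction

For the upper bound, we move each latent point slightly in the direction of its Brenier image. This opens gaps of the required size. The density estimate is the one behind McCann's displacement interpolation [17].

**Proposition 4.1.** *Every $\pi\in\mathscr P_2(\mathbb R^d)$ has, for every $L>0$, an $L$-representation with $m=d$ and cost at most*

$$\frac{\mathcal W(\pi)}L+\frac{\operatorname{Var}\pi}{2L^2}.$$

*If $\pi\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq\beta I$, then its map $\phi$ is bijective and $\operatorname{Lip}(\phi^{-1})\le\sqrt\beta+1/L$.*

*Proof.* After a translation, $\pi$ is centered. Let $X=\nabla\Phi(G)$ be its Brenier coupling, and set

$$R=(\mathrm{id}+\partial\Phi/L)^{-1},\qquad\phi=L(\mathrm{id}-R).$$

Since $R$ is a proximal map, both $R$ and $\mathrm{id}-R$ are $1$-Lipschitz. Let $\rho$ be the law of $Z=G+X/L$. Then $R(Z)=G$ and $\phi(Z)=X$, so $\phi_\#\rho=\pi$.

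For every Borel set $E$, the area formula gives

$$\rho(E)\le\gamma_d(R(E))\le\int_E\gamma_d(R(z))\,dz.$$

Thus $\rho=w\gamma_d$ with $w(z)\le\gamma_d(R(z))/\gamma_d(z)$. Almost surely,

$$\log w(Z)\le\frac{|Z|^2-|G|^2}2=\frac{\langle G,X\rangle}L+\frac{|X|^2}{2L^2}.$$

Taking expectations bounds the cost.

If $\nabla^2V\preceq\beta I$, Caffarelli's contraction theorem [18, 19] states that the Brenier map $\nabla\Phi^*$ from $\pi$ to $\gamma_d$ is $\sqrt\beta$-Lipschitz. The equation $x=\phi(z)$ is equivalent to $x\in\partial\Phi(z-x/L)$, and hence to $z=\nabla\Phi^*(x)+x/L$. This proves the last claim. ∎

In the second case, $\phi$ is Lipschitz and strongly monotone. The maps $\phi_t=(1-t)\,\mathrm{id}+t\phi$ then form a continuous normalizing flow with Lipschitz velocity $(\phi-\mathrm{id})\circ\phi_t^{-1}$, and the reaction rate $(\log w)\circ\phi_t^{-1}$ produces the weight. We do not claim that these fields are bounded, or that the reaction rate is Lipschitz, as the admissible class of [1] requires.

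### 4.2 Lower Bounds

The next estimate uses only the masses assigned to the modes. It therefore also applies to a trained model that reproduces these masses approximately.

**Proposition 4.2.** *Let $Q_1,\dots,Q_N\subset\mathbb R^d$ be disjoint Borel sets with $\operatorname{dist}(Q_i,Q_j)\ge|x_i-x_j|$. Suppose that $\pi(Q_i)\ge(1-t)\mu_i$ for a positive probability vector $\mu$ and some $t\in[0,1)$. Then*

$$\mathcal C_L(\pi)\ge(1-t)\frac{\mathcal W(\mu_x)}L-h(t).$$

*Proof.* Take an $L$-representation of cost $K$. The sets $A_i=\phi^{-1}(Q_i)$ are disjoint and satisfy $\operatorname{dist}(A_i,A_j)\ge|x_i-x_j|/L$.

Give a point of $A_i$ the label $i$ with probability $(1-t)\mu_i/\pi(Q_i)$, and use the label $0$ in all other cases. Under $w\gamma_m$, the labels have probabilities $(1-t)\mu_i$ and $t$. Under $\gamma_m$, they have probabilities at most $\gamma_m(A_i)$ and $1$. The data processing inequality gives

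$$K\ge(1-t)\sum_i\mu_i\log\frac{\mu_i}{\gamma_m(A_i)}-h(t).$$

Now apply Theorem 3.5 to the points $x_i/L$. ∎

For the quadratic term, we use a martingale argument that goes back to Maurey, see [20].

**Lemma 4.3.** *Every $\pi\in\mathscr P_2(\mathbb R^d)$ satisfies $\operatorname{Var}\pi\le2L^2\,\mathcal C_L(\pi)+2L\,\mathcal W(\pi)$.*

*Proof.* By scaling, let $L=1$, and take a representation of finite cost $K$. Let $B$ and $B'$ be independent Brownian motions in $\mathbb R^m$ and $\mathbb R^d$, and put $Z=B_1$. The Clark–Ocone formula gives

$$Y:=\phi(Z)-\mathbb E\phi(Z)=\int_0^1T_t\,dB_t,\qquad T_t=\mathbb E[D\phi(B_1)\,|\,B_t],$$

with $\|T_t\|_{\rm op}\le1$. By Lévy's characterization, the vector

$$G=Y+\int_0^1(I-T_tT_t^\top)^{1/2}\,dB'_t$$

has law $\gamma_d$. It satisfies $\mathbb E[G|Z]=Y$.

By Talagrand's inequality, there is $Z'\sim w\gamma_m$ with $\mathbb E|Z-Z'|^2\le2K$. We choose it conditionally independent of $G$ given $Z$. For $X=\phi(Z')-\mathbb E\phi(Z')$, we obtain $\mathbb E|X-Y|^2\le2K$ and $\mathbb E\langle X,Y\rangle=\mathbb E\langle X,G\rangle\le\mathcal W(\pi)$. The claim follows from $|X|^2\le|X-Y|^2+2\langle X,Y\rangle$. ∎

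**Theorem 4.4.** *Let $\pi\in\mathscr P_2(\mathbb R^d)$ be purely atomic. For every $L>0$,*

$$\max\Big\{\frac{\mathcal W(\pi)}L,\frac{\operatorname{Var}\pi}{4L^2}\Big\}\le\mathcal C_L(\pi)\le\frac{\mathcal W(\pi)}L+\frac{\operatorname{Var}\pi}{2L^2}.$$

*The two sides differ by a factor of at most three, and $L\,\mathcal C_L(\pi)\to\mathcal W(\pi)$ as $L\to\infty$.*

*Proof.* The upper bound is Proposition 4.1. Apply Proposition 4.2 to the first $N$ atoms, with $Q_i=\{x_i\}$ and their normalized masses $\mu_i$. As the atoms are exhausted, $t\to0$ and $\mu_x\to\pi$ in $W_2$. By (2.1), $\mathcal C_L(\pi)\ge\mathcal W(\pi)/L$. Lemma 4.3 then gives $\operatorname{Var}\pi\le4L^2\mathcal C_L(\pi)$. ∎

### 4.3 Boltzmann Densities

We first consider Gaussian mixtures, which supply most of the test distributions in [1].

**Corollary 4.5.** *Let $\nu$ have finitely many atoms, with minimal distance $D>0$, and let $\pi=\nu*\mathcal N(0,s^2I)$ with $s>0$. For $\varepsilon\in(0,1)$, put $t=\mathbb P(s|G|>\varepsilon D/2)$. Then*

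$$(1-t)(1-\varepsilon)\frac{\mathcal W(\nu)}L-h(t)\le\mathcal C_L(\pi)\le\frac{\mathcal W(\nu)+sd}L+\frac{\operatorname{Var}\nu+s^2d}{2L^2}.$$

*The upper bound is achieved with a bi-Lipschitz map of $\mathbb R^d$.*

*Proof.* The balls of radius $\varepsilon D/2$ around the atoms $x_i$ have mutual distances at least $(1-\varepsilon)|x_i-x_j|$ and masses at least $(1-t)\nu(\{x_i\})$. So Proposition 4.2 gives the lower bound. For the upper bound, use Proposition 4.1 with $\mathcal W(\pi)\le\mathcal W(\nu)+sd$ and $-\nabla^2\log\pi\preceq s^{-2}I$. ∎

By (2.1) and Proposition 4.1, $L=O(d)$ gives bounded cost for every target with variance $O(d)$. This order is necessary in general, and a logarithmic Sobolev inequality does not remove the dependence on the dimension.

**Corollary 4.6.** *In every dimension $d$, there are smooth positive product densities $\pi_1,\pi_2$ with the following properties.*

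1. *We have $\operatorname{Var}\pi_1\le2d$, $\|\nabla^2\log\pi_1\|_{\rm op}\le64\log^2(8d)$, and $\mathcal C_L(\pi_1)\ge\frac d{3L}-\frac25$ for all $L$.*
2. *The measure $\pi_2$ satisfies a logarithmic Sobolev inequality with a universal constant, and $\mathcal C_L(\pi_2)\ge\frac{\sqrt d}{6L}-\frac25$ for all $L$.*

*Proof.* Suppose that $\pi$ is invariant under sign changes of the coordinates and gives mass at least $7/8$ to $\{\min_k|y_k|\ge r\}$. The $2^d$ components of this set have the same mutual distances as the points of $\{-r,r\}^d$. Since $h(1/8)<2/5$, Proposition 4.2 gives

$$\mathcal C_L(\pi)\ge\frac{2rd}{3L}-\frac25.$$

For $\pi_1$, take the $d$-fold product of $\frac12\mathcal N(-1,s^2)+\frac12\mathcal N(1,s^2)$ with $s^{-2}=8\log(8d)$, and let $r=1/2$. Each coordinate lies in $(-r,r)$ with probability at most $e^{-1/(8s^2)}=1/(8d)$. The second derivative of the one-dimensional potential lies in $[s^{-2}-s^{-4},s^{-2}]$.

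For $\pi_2$, let $r=1/(4\sqrt d)$. Choose a smooth even function $\vartheta:\mathbb R\to[r,1]$ that equals $r$ on $[-r,r]$ and $1$ outside $[-2r,2r]$. Take the $d$-fold product of $\varrho\propto\vartheta\gamma_1$. The normalizing constant lies in $[1/2,1]$, so $\varrho((-r,r))\le2r^2=1/(8d)$. The logarithmic Sobolev inequality is verified in the appendix. ∎

The Hessian of $\log\pi_2$ is not bounded uniformly in $d$.

## 5 Flows without Weights and Multi-Bubbles

For small gaps, Theorem 3.5 becomes an inequality for maps whose image need not have separated modes. Let $\|T\|_*$ denote the sum of the singular values of $T$. For $d=1$, the following result is the $L^1$ case of Ehrhard's rearrangement inequality [21].

**Theorem 5.1.** *Every Lipschitz map $\phi:\mathbb R^m\to\mathbb R^d$ satisfies*

$$\int\|D\phi\|_*\,d\gamma_m\ge\mathcal W(\phi_\#\gamma_m).$$

*Equality holds if $m=d$ and $\phi$ is the gradient of a convex function.*

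*Proof.* Replacing $\phi$ by $P_t\phi$ does not increase the left-hand side, and $P_t\phi\to\phi$ in $L^2(\gamma_m)$. After scaling, we may thus assume that $\phi$ is smooth and $1$-Lipschitz.

Fix $L\ge3$ and $\varepsilon\in(0,1)$. Choose finitely many disjoint closed cubes of total Gaussian measure greater than $1-\varepsilon$, such that on each of them $\|D\phi-T\|_{\rm op}\le\varepsilon$, where $T$ is the derivative at its center.

In one cube, use the right singular vectors of $T$ as coordinate axes. Let $\lambda_1,\dots,\lambda_m$ be the singular values, padded with zeros, and put

$$t_k=L^{-1}\big((1+\varepsilon)\lambda_k^2+2\varepsilon\big)^{1/2}<1.$$

Any two points $z,z'$ of this cube satisfy

$$|\phi(z)-\phi(z')|^2\le\big(|T(z-z')|+\varepsilon|z-z'|\big)^2\le L^2\sum_kt_k^2(z_k-z'_k)^2. \tag{5.1}$$

For a small mesh $\ell$, consider the tiles $z+[0,\ell)^m$, $z\in\ell\mathbb Z^m$, that lie in the cube. To each tile, assign

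$$A_z=z+\prod_k[0,(1-t_k)\ell),\qquad x_z=\phi(z)/L.$$

Two such boxes in the same cube have a gap of at least $t_k|z_k-z_k'|$ in coordinate $k$. By (5.1), $\operatorname{dist}(A_z,A_{z'})\ge|x_z-x_{z'}|$. For boxes in different cubes, the same holds when $\ell$ is small, because their distance is then at least $|z-z'|/2$.

Apply Theorem 3.5 with $\mu_z$ proportional to the Gaussian measure of the tile. As $\ell\to0$, the ratio of the measures of box and tile tends uniformly to $\prod_k(1-t_k)$. Letting $\ell\to0$ and then $\varepsilon\to0$, and using (2.1), we obtain

$$\frac{\mathcal W(\phi_\#\gamma_m)}L\le-\int\sum_k\log\Big(1-\frac{\lambda_k(D\phi)}L\Big)\,d\gamma_m.$$

Multiply by $L$ and let $L\to\infty$.

If $\phi$ is the gradient of a convex function, then $\|D\phi\|_*=\operatorname{div}\phi$. Gaussian integration by parts gives $\mathbb E\operatorname{div}\phi(G)=\mathbb E\langle\phi(G),G\rangle=\mathcal W(\phi_\#\gamma_d)$. ∎

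**Corollary 5.2.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, and let $\Omega_1,\dots,\Omega_N$ partition $\mathbb R^m$ into sets of locally finite perimeter. Let $\Sigma_{ij}$ be the common reduced boundary of $\Omega_i$ and $\Omega_j$, with Gaussian area $S_{ij}=\int_{\Sigma_{ij}}\gamma_m\,d\mathcal H^{m-1}$. Then*

$$\sum_{i<j}|x_i-x_j|\,S_{ij}\ge\mathcal W\Big(\sum_i\gamma_m(\Omega_i)\,\delta_{x_i}\Big).$$

*For $m=d$, equality holds for every partition of the form*

$$\Omega_i=\{y:\langle x_i,y\rangle-c_i\ge\langle x_j,y\rangle-c_j\text{ for all }j\},\qquad c_i\in\mathbb R.$$

*Proof.* We may assume that the left-hand side is finite. The distributional derivative of $\phi=\sum_ix_i1_{\Omega_i}$ is

$$\sum_{i<j}(x_i-x_j)\otimes\nu_{ij}\;\mathcal H^{m-1}|_{\Sigma_{ij}},$$

where $\nu_{ij}$ is the unit normal pointing into $\Omega_i$ [22]. The map $P_t\phi$ is Lipschitz and satisfies $DP_t\phi=e^{-t}P_tD\phi$. By the invariance of $\gamma_m$,

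$$\int\|DP_t\phi\|_*\,d\gamma_m\le\sum_{i<j}|x_i-x_j|\,S_{ij}.$$

Apply Theorem 5.1 and let $t\to0$.

For the displayed partitions, $\phi$ is a Brenier map and $\nu_{ij}=(x_i-x_j)/|x_i-x_j|$. The divergence theorem gives $\int_{\Omega_i}y\,d\gamma_d=\sum_{j\ne i}S_{ij}\nu_{ij}$. Taking the scalar product with $x_i$ and summing gives equality. ∎

By Brenier's theorem, these partitions realize any prescribed positive measures, so they solve the weighted partition problem in $\mathbb R^d$. For the vertices of a regular simplex, we recover the optimality of simplicial clusters proved by Milman and Neeman [8]. They also prove uniqueness, which our argument does not address.

## A Auxiliary Proofs

**Proof of Lemma 3.1.** Write $H$ for the entropy term of $J$.

*Variance.* Take logarithms in (2.2) for $A_i$ and $A_j$, multiply by $\mu_i\mu_j$, and sum. This gives $\operatorname{Var}\mu_x\le4(H+\log N)$. Since $J>0$, we also have

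$$H\le\mathcal W(\mu_x)\le\sqrt{d\operatorname{Var}\mu_x}.$$

Hence $\operatorname{Var}\mu_x\le C$ and $\mathcal W(\mu_x)\le C$. From now on, we translate the points so that $\mu_x$ is centered.

*Masses.* Suppose that $t=\mu_i\le1/2$. Let $\mu'$ be $\mu$ conditioned on the other indices, and let $H'$ be the entropy term of the resulting configuration of size $N-1$. By (H),

$$H\ge(1-t)H'-h(t)\ge(1-t)\,b\,\mathcal W(\mu'_x)-h(t).$$

Couple an index $I\sim\mu$ with $G$ so that $\mathbb E\langle x_I,G\rangle=\mathcal W(\mu_x)$. Let $X'=x_I$ if $I\ne i$, and otherwise let $X'$ be an independent sample from $\mu'_x$. Then $X'\sim\mu'_x$ and $\mathbb E|X'|^2\le2\operatorname{Var}\mu_x$. Hölder's inequality gives

$$\mathcal W(\mu_x)-\mathcal W(\mu_x')\le\|x_I-X'\|_{L^2}\,\|G\|_{L^4}\,t^{1/4}\le Ct^{1/4}.$$

Therefore $\delta\le J\le Ct+Ct^{1/4}+h(t)$, which forces $t\ge c$. Together with the variance bound, this gives $|x_i-x_j|\le C$.

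*Distances.* Suppose that the smallest distance tends to zero along a sequence of configurations with $J\ge\delta$. Pass to a subsequence on which the points converge. Merge all indices with the same limit, adding their masses and uniting their sets. This leaves fewer than $N$ distinct limit points $y_a$, with merged masses $\nu_a$.

For any $\varepsilon>0$, the merged sets eventually form a configuration with the points $(1-\varepsilon)y_a$. The log-sum inequality and (H) then give $H\ge b(1-\varepsilon)\mathcal W(\nu_y)$. By (2.1), $\mathcal W(\mu_x)-\mathcal W(\nu_y)\to0$. Hence $\delta\le C\varepsilon$ for every $\varepsilon>0$, a contradiction. ∎

**Logarithmic Sobolev inequality in Corollary 4.6.** For an even probability density $\varrho$ on $\mathbb R$, the criterion of Bobkov and Götze [23] bounds the logarithmic Sobolev constant by a universal multiple of

$$\sup_{t>0}\ \varrho([t,\infty))\,\log\frac1{\varrho([t,\infty))}\int_0^t\frac{du}{\varrho(u)}.$$

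In our example, $\varrho\ge r\gamma_1$ on $[0,2r]$, so $\int_0^{2r}du/\varrho(u)\le2/\gamma_1(1/2)$. On $[2r,\infty)$, the density $\varrho$ equals $\gamma_1$ times a constant in $[1,2]$.

For $t\le1$, the displayed expression is therefore bounded by a universal constant. For $t\ge1$, the tail $\varrho([t,\infty))$ is comparable to $\gamma_1(t)/t$, and the integral is at most a universal multiple of $1/(t\gamma_1(t))$. So the expression is again uniformly bounded. The inequality passes to the product measure with the same constant [16]. ∎
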